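# Planning without Error Blow-up in POMDPs with Weakly Coupled Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba (2016) showed how to find decision tree policies for a factored POMDP from the traces of a reference policy. His algorithm may multiply the failure probability by $(nT)^{s-1}$, and he asked whether choosing actions on-line could avoid this loss. We show that it can whenever the successful traces of the target policy are *weakly coupled*, meaning that each block of a trace shares at most $b$ bits of max-information with the rest. In time $2^{(b+1)\cdot\mathrm{polylog}}$, our agent matches such a decision tree policy up to an additive $\gamma$, whatever its depth or Strahler number. We assume no observability, mixing, or latent-state model, and all other traces may be arbitrary. The main tool is an unsupervised algorithm that, for *any* distribution, finds features that linearly approximate all conjunctions on the inputs it accepts, and that accepts almost all of every weakly coupled part of the distribution. In particular, decision trees are agnostically learnable, and DNF formulas are PAC-learnable, in quasipolynomial time under every distribution with polylogarithmic $b$.

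**Keywords:** Partially Observed Markov Decision Process, Decision Tree Policies, PAC-Semantics, Agnostic Learning, Max-Information

## 1. Introduction

An agent may be able to act well in an environment that it cannot learn to model. Juba (2016) made this precise for POMDPs with $n$ Boolean attributes and horizon $T$. Suppose that a decision tree policy of Strahler number $s$ takes actions that a reference policy explores, and that its success follows by simple proofs from rules that are almost always seen to hold. Then a policy can be found without identifying those rules.

The weakness of this guarantee is that rules failing with probability $\epsilon$ yield a policy that may fail with probability about $(nT)^{s-1}\epsilon$. For general trees of polynomial size, the result is informative only when $\epsilon$ is quasipolynomially small. Juba's first open problem asks whether the factor disappears if the agent need not construct an explicit tree.

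An unconditional positive answer would give an agnostic learner for conjunctions, and hence a PAC learner for DNF (Kearns et al., 1994). We instead identify a broad, purely information-theoretic condition under which the answer is positive.

### 1.1 Formulation of the Problem

Write a trace as a string, listing its entries in a fixed order. We say that a measure on strings has *coupling* at most $\Lambda=2^b$ if, for each dyadic block, it is at most $\Lambda$ times some distribution that makes the block independent of the rest. Traces of a POMDP with few states satisfy this condition outside a rare event. But the condition survives conditioning on an arbitrary event of non-negligible probability, so the measures satisfying it need not have any short description.

We impose the condition only on the traces where the target policy succeeds. The agent is not told which traces these are.

### 1.2 Techniques and Results

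Our planning result, Theorem 10, replaces the failure bound $O((nT)^{s-1}(\epsilon+\gamma))$ by $\epsilon+\gamma$, in time $(2\Lambda)^{\mathrm{polylog}}$. This is quasipolynomial for every POMDP with polynomially many states and observations, and for natural families with exponentially many states. Giving up the explicit tree is necessary: returning a comparably good Strahler-2 tree is NP-hard even for polynomial $\Lambda$.

The core is Theorem 6. It builds a feature vector by reading the string from left to right. At each position it tensors in the next symbol, averages over random erasures of blocks, and discards directions of small variance. The analysis has three parts.

1. Conjunctions have bounded unbiased estimators under these erasures, so they survive the pruning under any distribution.
2. Under weak coupling, resampling erased blocks quickly escapes every small set. It follows that few directions retain their variance.
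3. If many directions do retain their variance, the examples responsible are mostly outside every weakly coupled part, and can be filtered out.

A linear program then turns the features into a policy.

## 2. Preliminaries

### 2.1 Factored POMDPs and Typical Actions

We use Juba's model. States lie in $\{0,1\}^n$, observations in $\{0,1,*\}^n$ are masked states, and $A$ is the set of actions. The *history* after $t$ actions is
$$h_t=(o^{(1)},a^{(1)},\dots,a^{(t)},o^{(t+1)}).$$
At each history a policy chooses an action or chooses $\mathsf{stop}$, and it must stop after $T$ actions. It succeeds if the goal DNF $G$ holds when it stops. The learner receives independent $T$-step traces of an arbitrary reference policy $\Pi^*$, together with the probabilities of the actions taken.

**Definition 1 (Typical history)** Let $p^*(h_t)=\prod_{i\le t}\Pi^*(a^{(i)}\mid h_{i-1})$. The history $h_t$ is *$\mu$-typical* if $p^*(h_t)\ge\mu$.

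This is the bound on importance weights used in Juba's analysis. His definition refers to the unconditional probability of an action sequence. The two agree when $\Pi^*$ ignores its observations. In general the conditional version is needed, since $\Pi^*$ might take an action often but never where the target needs it.

### 2.2 PAC-Semantics

The learner has a knowledge base $\Phi$, a CNF that holds on all trajectories. (If it can fail, read "achieves $G$" as "achieves $G$ or violates $\Phi$.") A CNF is *witnessed* on a history if each clause contains a literal that the history shows to be true.

Let $V(h)=1$ if the conjunction of $\Phi$ with the negated goal at the last step of $h$, restricted by the values known in $h$, has a Strahler-$s$ treelike resolution refutation. Otherwise let $V(h)=0$.

**Proposition 2 (Kullmann, 1999; Juba, 2013)** *$V(h)$ is computable in time $(|\Phi|+|G|)(2nT|A|)^{O(s)}$, and $V(h)=1$ implies that the goal holds. If "the branch is taken $\Rightarrow G$" has a Strahler-$s$ treelike proof from $\Phi$ and a CNF $\psi$, then $V(h)=1$ for every $h$ that follows the branch to its end and witnesses $\psi$.*

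The last statement is the closure of these proofs under restriction.

### 2.3 Decision Tree Policies

A decision tree policy branches on observed values and takes the actions that label its path. It stops at a leaf. We write $B$ for its number of branches.

Fix an order of all observation entries and actions of a trace. We encode histories as strings in $\Sigma^N$, where $N=2^\ell\ge2$, $N=O(nT)$, and $\Sigma=\{0,1,*,\square\}\cup A$. The blank $\square$ fills unused positions and entries that have not yet occurred.

A *conjunction* is a function $C(x)=\prod_i\mathbf 1[x_i\in S_i]$ with $S_i\subseteq\Sigma$. The indicator that a tree policy reaches $h_t$ and then makes a given choice is a sum of at most $B$ conjunctions.

### 2.4 Coupling

The *dyadic intervals* are $[1,N]$, its halves, their halves, and so on. There are $2N-1$ of them. All measures below are nonnegative and have total mass at most one.

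**Definition 3 (Coupling)** A measure $\nu$ on $\Sigma^N$ has *coupling* at most $\Lambda\ge1$ if, for every dyadic $I$, there are distributions $\pi_I,\pi'_I$ such that
$$\nu(x)\le\Lambda\,\pi_I(x_I)\,\pi'_I(x_{I^c})\qquad\text{for all }x.$$

Thus $\log\Lambda$ bounds a form of max-information (cf. Dwork et al., 2015). Coupling does not increase when we pass to a smaller measure or apply a map to each coordinate.

Say that a POMDP has *rank* at most $W$ if, for every fixed action sequence $\alpha$ and dyadic $I$, the resulting distribution $P_\alpha$ of histories has rank at most $W$ as a matrix indexed by $(x_I,x_{I^c})$.

**Proposition 4** *Run a $B$-branch tree policy in a POMDP of rank at most $W$. Outside an event of probability $\gamma$, its final history has coupling at most $2NB^3W/\gamma$.*

**Proof** Let $Q$ be the average of $P_\alpha$ over the branches. The law of the final history is at most $BQ$, and $Q$ has rank at most $BW$ across each $I$.

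The matrix $Q(x)/\sqrt{Q(x_I)Q(x_{I^c})}$ represents a conditional expectation, so its singular values are at most one. Its squared Frobenius norm is therefore at most $BW$. That norm is also the $Q$-expectation of the ratio $Q(x)/(Q(x_I)Q(x_{I^c}))$. Discard the strings on which some such ratio exceeds $2NB^2W/\gamma$, and apply Markov's inequality. ■

**Example 5**

* In chronological order, a POMDP with at most $S$ state–observation pairs per step has rank at most $S^2$: condition on the pairs at the two ends of $I$. In particular, every factored POMDP has rank at most $16^n$, regardless of $T$.
* In Juba's Gripper domain with independently placed balls, the balls evolve independently once the actions are fixed. Listing the entries ball by ball gives constant rank, although there are exponentially many states.
* Consider a noisy STRIPS domain with a fixed initial state, whose attributes are masked independently at state-dependent rates. On the event that noise flips at most $k$ values, the traces of a tree policy are a mixture of at most $K=B(nT+1)^k$ product distributions. Their coupling is at most $K^2$.

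## 3. Learning Features from Traces

**Theorem 6 (Finding features)** *Let $\mathcal L=\log(N|\Sigma|/\eta)$, where $0<\eta<1$. There is an algorithm that, given $\Lambda,\eta,\delta$ and samples from an arbitrary distribution $\mathcal D$ on $\Sigma^N$, runs in time $(2\Lambda)^{O(\mathcal L^{11})}\log(2/\delta)$. It returns a randomized map*
$$x\mapsto(\chi,\Psi)\in\{0,1\}\times\mathbb R^d$$
*whose evaluation time, dimension $d$, and maximum norm are at most $(2\Lambda)^{O(\mathcal L^{11})}$. With probability $1-\delta$, both of the following hold.*

1. *(Soundness) For every conjunction $C$ there is a vector $c$ with $\|c\|\le3$ and*
$$\mathbb E_{x\sim\mathcal D}\big(\langle c,\Psi\rangle-\chi\,C(x)\big)^2\le\eta^2.$$
2. *(Completeness) For every measure $\nu\le\mathcal D$ of coupling at most $\Lambda$,*
$$\textstyle\sum_x\nu(x)\Pr[\chi=0\mid x]\le\eta.$$

We say that the map *accepts* when $\chi=1$. We first describe the erasures, then the algorithm, and then its analysis.

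### 3.1 Random Erasures

Let $\Gamma=\Sigma\cup\{\bot\}$ and $\Delta=1/(2(\ell+1)^2)$. A *random erasure* of a dyadic interval $J$ is a family $\xi$ that contains each dyadic $I\subseteq J$ independently with probability $\Delta$. The string $z\setminus\xi$ is $z$ with every entry covered by $\xi$ replaced by $\bot$.

For a position $t$, let $J_t=(t^-,t]$ be the largest dyadic interval ending at $t$. Let $\xi_1,\dots,\xi_N$ be independent random erasures of $J_1,\dots,J_N$.

**Lemma 7** *For every conjunction $C$ there is a function $F:\Gamma^N\to[-1,1]$, computed by a left-to-right branching program of width $w=\lceil8N^2/\eta\rceil^\ell$, such that for all $x\in\Sigma^N$,*
$$|\mathbb E\,F(x\setminus\xi_1\setminus\cdots\setminus\xi_N)-C(x)|\le\eta/2.$$

**Proof** A dyadic $I$ lies inside at most $\ell+1$ of the $J_t$. So the intervals belong to $\bigcup_t\xi_t$ independently, with probabilities $q_I\le 1/(2\ell+2)$. Put $\theta_I=1/(1-q_I)$ and $\theta=\max_I\theta_I$. Then $\theta^{\ell+1}\le2$ and $\theta\le4/3$.

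Define $F_I=1+\theta_I(P_I-1)$, where

* $P_{\{i\}}=\mathbf 1[z_i\in S_i\cup\{\bot\}]$, and
* $P_I=F_{I_0}F_{I_1}$ when $I$ has halves $I_0,I_1$.

If no entry in $I$ violates $C$, and in particular if $I$ is erased, then $F_I=1$. Let $C_I$ be the part of $C$ on $I$. By induction, the expectation of $F_I$ over the erasures of $I$ and its subintervals is
$$1+(1-q_I)\theta_I(C_I-1)=C_I.$$
If $|I|=2^j$ and $I$ contains a violation, then $|F_I|\le\theta|P_I|+\theta-1$. Induction gives $|F_I|\le\theta^{j+1}-1\le1$.

Compute $F_{[1,N]}$ by this recursion, rounding each value to the nearest point of a grid in $[-1,1]$ of spacing $g=1/\lceil2N^2/\eta\rceil$. The errors satisfy $e_0\le g$ and $e_j\le3e_{j-1}+g$, so $e_\ell\le N^2g\le\eta/2$. A left-to-right pass stores at most $\ell$ grid values. ■

The next lemma is where weak coupling will be used.

**Lemma 8** *Let $J$ be dyadic, let $\lambda$ be a distribution on $\Gamma^J$, and let $\Lambda'\ge2$. Suppose there are measures $p_I$ on $\Gamma^I$, for dyadic $I\subseteq J$, such that on the support of $\lambda$:*

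*(a) $\lambda(y_I\mid y_{J\setminus I})\le\Lambda'p_I(y_I)$;*

*(b) $p_{I_0}(y_{I_0})p_{I_1}(y_{I_1})\le\Lambda'p_I(y_I)$ if $I$ has halves $I_0,I_1$, and $p_I(y_I)\ge1/\Lambda'$ if $|I|=1$;*

*(c) $\lambda(y)\ge p_J(y)/\Lambda'$.*

*Let $\mathsf R$ be the Markov chain that draws a random erasure of $J$ and resamples the covered entries from $\lambda$, given the others. Put*
$$H=4N\Lambda',\qquad \kappa=\frac{\Delta}{16\ell\ln H},\qquad k^*=\Big\lceil\frac{\ln(2N\ln\Lambda')}{\kappa}\Big\rceil,\qquad K=e\,(4/\kappa^2)^{1/\kappa}.$$
*Then $\mathsf R^{2k^*}(y,y)\le K\lambda(y)$ for every $y$ in the support.*

**Proof** On $L^2(\lambda)$, $\mathsf R$ is an average of orthogonal projections, so $0\preceq\mathsf R\preceq \mathrm{Id}$. We first show that every subset $S$ of the support, of measure $\sigma>0$, satisfies
$$\langle\mathbf 1_S,\mathsf R\mathbf 1_S\rangle\le3\sigma^{1+\kappa}.\tag{1}$$

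*Each point of $S$ has many disjoint heavy intervals.* Let $\rho=\lambda(\cdot\mid S)$. For $y\in S$ put
$$L_I(y)=\rho(y_I\mid y_{<I})/p_I(y_I),$$
where $y_{<I}$ denotes the entries to the left of $I$. By (b) and (c),
$$L_I\le\Lambda'L_{I_0}L_{I_1},\qquad L_{\{i\}}\le\Lambda',\qquad L_J\ge1/(\sigma\Lambda').$$

Call $I$ *heavy* for $y$ if $L_I(y)>H$. Suppose that $y$ has $k$ minimal heavy intervals. They are disjoint and are not singletons, so at most $k\ell$ dyadic intervals contain a heavy one. Starting from $J$, split all of these intervals. At most $k\ell+1$ pieces remain and none is heavy, so $L_J\le(\Lambda')^{k\ell}H^{k\ell+1}$. Hence $1/\sigma\le H^{2\ell(k+1)}$, that is,
$$k\ge k_0:=\frac{\ln(1/\sigma)}{2\ell\ln H}-1.$$
If $k_0\le0$, then $3\sigma^\kappa\ge1$ and (1) is trivial. Otherwise put $j=\lceil\Delta k_0/2\rceil$. By the Chernoff bound, the erasure contains fewer than $j$ of these $k$ intervals with probability at most $e^{-\Delta k_0/8}$.

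*Erasing heavy intervals leads out of $S$.* Fix a family $\mathcal I$ of $j$ disjoint dyadic intervals, with union $U$. Let $S_{\mathcal I}\subseteq S$ consist of the points for which all of them are heavy. Condition (a) persists, by averaging, when we condition on fewer entries. So for $y\in S_{\mathcal I}$ the chain rule gives
$$\lambda(y_U\mid y_{J\setminus U})\le\prod_{I\in\mathcal I}\Lambda'p_I(y_I)\le(4N)^{-j}\prod_{I\in\mathcal I}\rho(y_I\mid y_{<I}).$$
The last product sums to at most one over $y_U$, as is seen by summing from the right. Thus $\lambda(S_{\mathcal I}\mid y_{J\setminus U})\le(4N)^{-j}$ always. The same bound holds given only the entries left uncovered by any $\xi\supseteq\mathcal I$.

For a stationary step $(y,y')$ with such an erasure, $y$ and $y'$ are independent given the uncovered entries. Therefore $\Pr[y\in S_{\mathcal I},\,y'\in S\mid\xi]\le\sigma(4N)^{-j}$. There are at most $(2N)^j$ families, so
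$$\Pr[y,y'\in S]\le\sigma\big(e^{-\Delta k_0/8}+2^{-j}\big)\le2\sigma e^{-\Delta k_0/8}\le3\sigma^{1+\kappa}.$$
This proves (1).

*From sets to return probabilities.* Let $f\ge0$ have mean one, and put $v=\|f\|^2$. Then $\lambda(f>r)\le\min(1/r,v/r^2)$. Write $f=\int_0^\infty\mathbf 1[f>r]\,dr$. The triangle inequality for the seminorm defined by $\mathsf R$ gives
$$\|\mathsf Rf\|\le\langle f,\mathsf Rf\rangle^{1/2}\le\sqrt3\int_0^\infty\min(1/r,v/r^2)^{(1+\kappa)/2}\,dr\le\frac2\kappa\,v^{(1-\kappa)/2}.$$
So one step replaces $\ln v$ by at most $(1-\kappa)\ln v+\ln(4/\kappa^2)$.

Start from $f=\mathbf 1_y/\lambda(y)$. By (b) and (c), $\ln v\le2N\ln\Lambda'$. Hence $\|\mathsf R^{k^*}f\|^2\le K$, and the left side equals $\mathsf R^{2k^*}(y,y)/\lambda(y)$. ■

### 3.2 The Algorithm

We may assume $\Lambda\le|\Sigma|^N$, since every measure has at most that coupling. Set
$$\tau=\frac{\eta}{18Nw\sqrt{|\Gamma|}},\qquad m=\Big\lceil\frac2{\tau^2}\Big\rceil,\qquad\beta=\frac{\eta}{6(m+1)^\ell},\qquad m'=\Big\lceil\frac4{\beta\tau^2}\Big\rceil.$$
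Let $\Lambda'=\Lambda N|\Gamma|(8N/\beta)^2$, take $k^*$ and $K$ from Lemma 8, and set
$$D_0=K\Lambda'm'\Big(\frac8{\beta\tau^2}\Big)^{2k^*},\qquad D=\frac{2D_0}{\beta},\qquad M^2=\frac{4D^\ell}{\beta}.$$

We construct randomized maps $(\chi_t,\Psi_t):\Gamma^t\to\{0,1\}\times\mathbb R^{d_t}$, starting with $(\chi_0,\Psi_0)=(1,1)$. To evaluate map $t$ on $z$, we evaluate map $t^-$ once on the first $t^-$ symbols, and pass the result and $z_{J_t}$ to $\mathtt{Extend}_t$.

If $|J_t|=2^j$, then $J_t\setminus\{t\}$ is the concatenation of $J_{t_1},\dots,J_{t_j}$, where $t_i=t-2^{j-i}$. Write $e_\sigma\in\mathbb R^\Gamma$ for the unit vector of a symbol $\sigma$.

---

**Algorithm 1** $\mathtt{Extend}_t(\chi,u,y)$, using a filter $\phi_t$ and a matrix $U_t$

1. For $i=1,\dots,m'$, independently:
   * Draw a random erasure $\xi^i$ of $J_t$, and let $y^i=y\setminus\xi^i$.
   * Starting from $(\chi,u)$, apply $\mathtt{Extend}_{t_1},\dots,\mathtt{Extend}_{t_j}$ in turn to the pieces of $y^i$, obtaining $(\chi^i,u^i)$.
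   * Let $X^i=u^i\otimes e_{y^i_t}$.
2. Let $Y$ be the average of $X^1,\dots,X^m$, and let $Y'$ be the average of all $m'$ vectors.
3. If $\chi^1=\dots=\chi^m=1$ and $\|Y\|\le M$, return $(1,U_tY)$ with probability $\phi_t(Y')$.
4. In every other case return $(0,0)$.

---

The large average $Y'$ makes the filter accurate. The small average $Y$ limits how many recursive calls must accept.

For $x\sim\mathcal D$, let $Z_t$ be the first $t$ symbols of $x\setminus\xi_{t+1}\setminus\cdots\setminus\xi_N$. Then $Z_N=x$. Moreover, $Z_{t^-}$ is a prefix of $Z_t$, and $Z_{t-1}$ is a prefix of $Z_t\setminus\xi_t$. So on input $Z_t$, each $(\chi^i,u^i)$ is an evaluation of map $t-1$ on a copy of $Z_{t-1}$.

We train the maps in the order $t=1,\dots,N$, and return map $N$. Expectations at stage $t$ are over $Z_t$ and all coins. Each estimate uses fresh samples and has error at most $\tau^2/2$ in operator norm.

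---

**Algorithm 2** Training stage $t$

1. Set $\phi_t(v)=\mathbf 1[\|v\|\le M]$.
2. Estimate $\mathbb E[\phi_t(Y')Y'Y'^\top]$. Let $(\lambda_k,v_k)_{k\le r}$ be the orthonormal eigenpairs of the estimate with $\lambda_k>\tau^2$.
3. If $r>Dd_{t^-}$, put $s(v)=\sum_{k\le r}\langle v,v_k\rangle^2/\lambda_k$, multiply $\phi_t(v)$ by $1-\tau^2s(v)/M^2$, and return to step 2.
4. Estimate $\mathbb E[\chi_tYY^\top]$. Let $U_t$ have one row $v^\top/\sqrt\lambda$ for each orthonormal eigenpair $(\lambda,v)$ of this estimate with $\lambda>6\tau^2$.

---

### 3.3 Analysis

Assume that all estimates are accurate. We first check the invariants
$$\tfrac12\mathrm{Id}\preceq\mathbb E\,\Psi_t\Psi_t^\top\preceq2\,\mathrm{Id},\qquad\|\Psi_t\|\le M/\tau,\qquad d_t\le Dd_{t^-}.\tag{2}$$

The filter stays in $[0,1]$, because $s(v)\le M^2/\tau^2$ when $\|v\|\le M$. In each filtering round $\mathbb E[\phi_t(Y')s(Y')]\ge r/2$, so $\mathbb E\phi_t(Y')$ falls by at least $r\tau^2/(2M^2)$. The loop therefore ends, and
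$$\textstyle\sum_{\text{filtering rounds}}r\le2M^2/\tau^2.\tag{3}$$

The first two invariants follow from step 4. For the third, stage $t-1$ gives $\mathbb EX^iX^{i\top}\preceq2\,\mathrm{Id}$. The $X^i$ are i.i.d. given the input to $\mathtt{Extend}_t$, so
$$\mathbb E(Y-Y')(Y-Y')^\top\preceq(2/m)\mathrm{Id}\preceq\tau^2\mathrm{Id}.$$
When the loop ends, $\mathbb E[\phi_t(Y')\langle c,Y'\rangle^2]\le\frac32\tau^2$ for all unit $c$ in a subspace of codimension at most $Dd_{t^-}$. For these $c$ we get $\mathbb E[\chi_t\langle c,Y\rangle^2]\le5\tau^2$. So step 4 keeps at most $Dd_{t^-}$ directions.

Passing from $t$ to $t^-$ deletes a binary one, so $d_t\le D^\ell$ for all $t$.

We next show that a weakly coupled measure contributes few directions. Let $\nu_t$ be the law of $Z_t$ when $x$ is drawn from the measure $\nu$.

**Lemma 9** *Let $\nu\le\mathcal D$ have coupling at most $\Lambda$. There is a measure $\nu'\le\nu_t$, with at most $\beta$ less mass, such that $\mathbb E_{\nu'}[Y'Y'^\top]$ has at most $D_0d_{t^-}$ eigenvalues above $\beta\tau^2$.*

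Here $\mathbb E_{\nu'}$ integrates against $\nu'$ and the coins, without normalizing.

**Proof** Put $J=J_t$, and write $z=(o,y)$ with $y=z_J$.

*Step 1: choosing $\nu'$.* Fix a dyadic $I\subseteq J$. Condition on which of the at most $\ell$ dyadic intervals strictly containing $I$ are erased. The remaining erasures act independently inside and outside $I$, so they preserve the bound in Definition 3. There are at most $N$ patterns, and the distribution on $I$ for each is at most $N$ times their uniform average. Hence
$$\nu_t(z)\le\Lambda N\,\pi_I(z_I)\,\pi'_I(z_{I^c})$$
for some distributions $\pi_I,\pi'_I$.

Let $p_I$ and $p_{\rm out}$ be the marginals of $\nu_t$ on $I$ and on $[1,t^-]$. Put $\theta=\beta/(8N)$. Delete every $z$ for which one of the following holds for some dyadic $I\subseteq J$:

* $p_I(z_I)<\theta\pi_I(z_I)$;
* $p_I(z_I)<\theta p_{I_0}(z_{I_0})p_{I_1}(z_{I_1})$, or $|I|=1$ and $p_I(z_I)<\theta/|\Gamma|$;
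* $\nu_t(z)<\theta p_{\rm out}(o)p_J(y)$.

Then, as long as some value of some $z_{I^c}$ has positive remaining mass below $\theta\pi'_I(z_{I^c})$, delete all strings with that value.

The third listed rule costs at most $\theta$. Each of the other three rules costs at most $\theta$ per interval. So the total loss is at most $6N\theta\le\beta$. Let $\nu'$ be what remains.

For each $o$ of positive mass, $\lambda=\nu'(\cdot\mid o)$ satisfies Lemma 8. Indeed,
$$\lambda(y_I\mid y_{J\setminus I})\le\Lambda N\pi_I(y_I)/\theta\le\Lambda Np_I(y_I)/\theta^2,$$
which gives (a). The second and third listed rules give (b) and (c). Let $\mathsf R_o$ be the resulting chain. Lemma 8, together with (a) for $I=J$, gives
$$\mathsf R_o^{2k^*}(y,y)\le K\Lambda'p_J(y).\tag{4}$$

*Step 2: dependence on the prefix.* Fix the block $y$ and the random tape of $\mathtt{Extend}_t$, giving each recursive call its own part of the tape. By induction on the recursion, the procedure accepts only if its input has $\chi=1$, and whenever it accepts, its output is a fixed matrix times $u$. This uses the requirement that all $m$ copies in $Y$ accept.

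Consequently, each $X^i$ equals $\chi^i$ times a fixed matrix times $u$. As a function of the input $(\chi,u)$, every $\langle c,Y'\rangle$ thus lies in the span of the $m'd_{t^-}$ functions $\chi^iu_k$.

*Step 3: a trace bound.* Let $\omega$ be the tape of map $t^-$, and $\zeta$ the tape of $\mathtt{Extend}_t$. There are finitely many strings, so we may take both to range over finite sets. We work in the $L^2$ space of points $(o,\omega,y,\zeta)$ under $\nu'$ and the tapes.

Let $\mathsf P$ be the orthogonal projection onto the functions that, for each $(y,\zeta)$, lie in the span from Step 2. Let $\mathsf R$ be the chain that keeps $(o,\omega)$, moves $y$ by $\mathsf R_o$, and redraws $\zeta$. It is self-adjoint and positive semidefinite.

The matrix of $\mathsf P$ connects only points with the same $(y,\zeta)$. Powers of $\mathsf R$ connect only points with the same $(o,\omega)$. So only diagonal entries contribute to the trace of their product. For each $(y,\zeta)$, the diagonal entries of $\mathsf P$ are nonnegative and sum to at most $m'd_{t^-}$. By (4),
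$$\operatorname{tr}(\mathsf P\mathsf R^{2k^*})\le\sum_{y,\zeta}m'd_{t^-}\cdot K\Lambda'p_J(y)\Pr[\zeta]\le K\Lambda'm'd_{t^-}.\tag{5}$$

*Step 4: each large eigenvalue contributes to the trace.* Let $c$ be a unit vector such that $g=\langle c,Y'\rangle$ has $\|g\|^2>\beta\tau^2$. Let $\bar g$ be its average over $\zeta$. Since $\nu'$ is dominated by the law of $Z_t$ under $\mathcal D$,
$$\|g-\bar g\|^2\le2/m'\le\|g\|^2/2.$$
Hence $\|\bar g\|^2\ge\|g\|^2/2$.

Write $\bar g=\mathbb E_\xi g_\xi$, where $g_\xi$ is the expectation of $\langle c,X^1\rangle$ given $(o,\omega,y)$ and $\xi^1=\xi$. Then $g_\xi$ does not depend on the entries covered by $\xi$, and $\mathbb E_\xi\|g_\xi\|^2\le2$. Let $\mathsf E_\xi$ be the conditional expectation that averages out those entries. By Cauchy–Schwarz,
$$\|\bar g\|^2=\mathbb E_\xi\langle\mathsf E_\xi\bar g,g_\xi\rangle\le\big(2\,\mathbb E_\xi\|\mathsf E_\xi\bar g\|^2\big)^{1/2}=\big(2\langle g,\mathsf Rg\rangle\big)^{1/2}.$$
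Thus $\langle g,\mathsf Rg\rangle\ge(\beta\tau^2/8)\|g\|^2$. By Jensen's inequality,
$$\langle g,\mathsf R^{2k^*}g\rangle\ge(\beta\tau^2/8)^{2k^*}\|g\|^2.$$
Orthogonal eigenvectors $c$ of $\mathbb E_{\nu'}[Y'Y'^\top]$ give orthogonal functions $g$ in the range of $\mathsf P$. Comparing with (5) proves the lemma. ■

**Proof (of Theorem 6)**

*Soundness.* Take the program of Lemma 7. For $z\in\Gamma^t$, let $f_t^q(z)$ be the probability that it is in state $q$ after reading $z\setminus\xi_1\setminus\cdots\setminus\xi_t$. We construct vectors $c_t^q$ such that, on input $Z_t$,
$$\Big\|\sum_q\big|\langle c_t^q,\Psi_t\rangle-\chi_tf_t^q\big|\Big\|_2\le\eta_t:=\frac{t\eta}{2N}.\tag{6}$$
This is trivial for $t=0$.

For the inductive step, consider the states $q'$ that lead to $q$ on symbol $\sigma$ at position $t$. Let $b^q_\sigma$ be the sum of $c_{t-1}^{q'}$ over these states, and let $v^q(z',\sigma)$ be the corresponding sum of $f_{t-1}^{q'}(z')$. Then $0\le v^q\le1$ and $f_t^q(z)=\mathbb E\,v^q(z\setminus\xi_t)$.

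By induction, $\langle b^q_\sigma,\Psi_{t-1}\rangle$ has $L^2$ norm at most 2. So (2) shows that $b^q=(b^q_\sigma)_{\sigma\in\Gamma}$ satisfies $\|b^q\|^2\le8|\Gamma|$. Choose $c_t^q$ so that $\langle c_t^q,\Psi_t\rangle=\chi_t\langle b^q,PY\rangle$, where $P$ projects onto the directions kept in step 4.

There are three sources of error.

* The quantity $\sum_q|\langle b^q,X^i\rangle-\chi^iv^q(Z_t\setminus\xi^i)|$ has norm at most $\eta_{t-1}$ for each $i$. We average over $i\le m$, noting that $\chi_t=1$ implies $\chi^i=1$.
* Replacing the average of the $v^q(Z_t\setminus\xi^i)$ by $f_t^q(Z_t)$ costs at most $1/\sqrt m\le\tau$ per state.
* The second moment of $\chi_tY$ is at most $7\tau^2$ on the discarded subspace. So replacing $Y$ by $PY$ costs at most $\sqrt{56|\Gamma|}\,\tau$ per state.

The total is at most $\eta_{t-1}+9w\sqrt{|\Gamma|}\,\tau=\eta_t$, which proves (6).

Finally, let $c$ be the sum of the $c_N^q$, weighted by the outputs of the program. Lemma 7 and (6) bound its error by $\eta$. By (2), $\|c\|\le\sqrt2(1+\eta)\le3$.

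*Completeness.* Fix $\nu$ and $t$, and take $\nu'$ from Lemma 9. In a filtering round, write $s(v)=\|Uv\|^2$, where $U$ has the $r$ rows $v_k^\top/\sqrt{\lambda_k}$. Consider
$$\Xi=\mathbb E_{\nu'}[\phi_t(Y')\,UY'(UY')^\top].$$
Because $\nu\le\mathcal D$, we have $\Xi\preceq\frac32\mathrm{Id}$. Because $\|U\|\le1/\tau$, Lemma 9 shows that at most $D_0d_{t^-}$ eigenvalues of $\Xi$ exceed $\beta$. Since $r>Dd_{t^-}$,
$$\mathbb E_{\nu'}[\phi_t(Y')s(Y')]=\operatorname{tr}\Xi\le\tfrac32D_0d_{t^-}+\beta r\le2\beta r.$$

By (3), all rounds together remove at most $4\beta$ of the mass of $\nu'$. By Markov's inequality, the two norm tests remove at most $4d_{t-1}/M^2\le\beta$. Adding the mass of $\nu_t-\nu'$, the tests made at position $t$ itself fail with $\nu$-measure at most $6\beta$.

Let $\epsilon_j$ be the largest $\nu$-measure, over $t$ with $|J_t|=2^j$, of the event that map $t^-$ accepts but map $t$ rejects. Only the first $m$ copies are required to accept, so
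$$\epsilon_j\le6\beta+m\sum_{i<j}\epsilon_i.$$
This gives $\epsilon_j\le6\beta(m+1)^j$. Since $N^-=0$, the final map rejects with $\nu$-measure at most $\epsilon_\ell\le\eta$.

*Time complexity.* The definitions give
$$\log(1/\tau)=O(\mathcal L^2),\qquad\log m'=O(\mathcal L^3),\qquad k^*=O(\mathcal L^7\log2\Lambda),\qquad\log D=O(\mathcal L^{10}\log2\Lambda).$$
So $D^\ell$ and $M$ are at most $(2\Lambda)^{O(\mathcal L^{11})}$. A call to $\mathtt{Extend}_t$ makes at most $(m'+1)^\ell$ calls in all, and (3) bounds the number of rounds.

Every estimated matrix has dimension at most $|\Gamma|D^\ell$, and is the mean of matrices with entries bounded by $M^2$. Hoeffding's inequality and a union bound therefore make all estimates accurate, with probability $1-\delta$, within the stated time. Numerical error in diagonalization can be absorbed into the estimation error. ■

## 4. Learning and Planning

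**Theorem 10 (Acting without blow-up)** *There is an algorithm that, given $T,B,s,\Lambda,\mu,\gamma,\delta$, the action set $A$, a knowledge base $\Phi$, a goal $G$, and weighted traces of an arbitrary policy $\Pi^*$, runs in time*
$$(|\Phi|+|G|)\,(2nT|A|)^{O(s)}\,(2\Lambda)^{\mathrm{polylog}(nTB|A|/(\mu\gamma\delta))}.$$
*It returns a procedure that chooses each action on-line within the same time bound.*

*Suppose there are a decision tree policy $\Pi$ with at most $B$ branches, and an event $E$ of probability at least $1-\epsilon$ under $\Pi$, such that:*

1. *on $E$, the final history is $\mu$-typical;*
2. *on $E$, the branch taken has a Strahler-$s$ treelike proof of "the branch is taken $\Rightarrow G$" from $\Phi$ and some CNF witnessed on the final history;*
3. *the measure $h\mapsto\Pr_\Pi[E\text{ and the final history is }h]$ has coupling at most $\Lambda$.*

*Then, with probability $1-\delta$, the returned procedure achieves $G$ with probability at least $1-\epsilon-\gamma$.*

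The event $E$ may depend on hidden states, and $\epsilon$ may be close to one. In a POMDP of rank $W$, Proposition 4 lets us drop condition 3, by taking $\Lambda=4NB^3W/\gamma$ and halving $\gamma$.

**Proof** Put $\eta=\gamma\mu/(20(T+1)^2(|A|+1)B)$. For each $t=0,\dots,T$, apply Theorem 6 with confidence $1-\delta/(2T+2)$ to the law $\mathcal D_t$ of $h_t$ under $\Pi^*$. In this proof, $(\chi_t,\Psi_t)$ denotes the resulting final map, evaluated on $h_t$.

Our unknowns are vectors $c_{t,a}$ with entries in $[-3B,3B]$, one for each choice $a$ available at time $t$, including $\mathsf{stop}$. Write $g_t(a)=\langle c_{t,a},\Psi_t\rangle$ and $x_+=\max(x,0)$. The procedure $\Pi_c$ chooses $a$ with probability proportional to $g_t(a)_+$. It stops if these are all zero.

Along a trace of $\Pi^*$, with the convention $g_{-1}=1$, define
$$v_t=\Big(\sum_ag_t(a)_+-g_{t-1}(a^{(t)})\Big)_+,\qquad w_t=V(h_t)\,\chi_0\cdots\chi_t\,\frac{\mathbf 1[p^*(h_t)\ge\mu]}{p^*(h_t)},$$
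$$\mathrm{Obj}(c)=\sum_{t=0}^Tw_t\Big(g_t(\mathsf{stop})-\sum_{i\le t}v_i\Big).$$
This is a concave, piecewise linear function of $c$. The algorithm maximizes its average over fresh traces by linear programming, and returns $\Pi_c$ for the maximizer.

*Soundness.* Fix a trace and the coins of the feature maps. Let $r_t(a)$ be the probability that $\Pi_c$, shown these observations, chooses $a^{(1)},\dots,a^{(t)}$ and then $a$. We claim that
$$r_t(a)\ge g_t(a)-\sum_{i\le t}v_i.$$
This is clear if $g_t(a)\le0$. Otherwise put $S=\sum_{a'}g_t(a')_+$. By induction from $r_{-1}=1$, and by the definition of $v_t$,
$$r_{t-1}(a^{(t)})\ge S-\sum_{i\le t}v_i.$$
Multiplying by $g_t(a)/S\le1$ proves the claim.

Importance weighting and Proposition 2 now give, for every $c$,
$$\Pr[\Pi_c\text{ achieves }G]\ge\mathbb E\sum_tw_tr_t(\mathsf{stop})\ge\mathbb E\,\mathrm{Obj}(c).\tag{7}$$

*Completeness.* Let $f_{t,a}(h_t)$ indicate that $\Pi$ takes the actions in $h_t$ and then chooses $a$. These indicators satisfy $\sum_af_{t,a}=f_{t-1,a^{(t)}}$, with $f_{-1}=1$. Each is a sum of at most $B$ conjunctions. So Theorem 6 supplies a feasible $c^*$ whose total error
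$$e=\sum_{t,a}|g_t(a)-\chi_tf_{t,a}|$$
has expectation at most $(T+1)(|A|+1)B\eta$.

When $\chi_0=\dots=\chi_t=1$, we have $\sum_{i\le t}v_i\le2e$. Since $w_t\le1/\mu$,
$$\mathbb E\,\mathrm{Obj}(c^*)\ge\mathbb E\sum_tw_tf_{t,\mathsf{stop}}-\frac{3(T+1)}\mu\,\mathbb Ee.$$
The first term is the probability, under $\Pi$, that the final history is typical, has $V=1$, and is accepted at every step. The first two properties hold on $E$.

For acceptance, define
$$\nu^{(t)}(h)=\mu\Pr_\Pi[E,\ \Pi\text{ takes at least }t\text{ actions, and }h_t=h].$$
Prefixes of typical histories are typical, so $\nu^{(t)}\le\mathcal D_t$. This measure is obtained from the one in condition 3 by decreasing it and blanking entries, so its coupling is at most $\Lambda$. By Theorem 6, the probability under $\Pi$ of $E$ together with a rejection at step $t$ is at most $\eta/\mu$. Altogether,
$$\mathbb E\,\mathrm{Obj}(c^*)\ge1-\epsilon-\gamma/5.$$

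*Time complexity.* The dimension of $c$, and the range and Lipschitz constant of $\mathrm{Obj}$, are at most $(2\Lambda)^{\mathrm{polylog}}$. By Hoeffding's inequality over a net, a sample of that size estimates $\mathbb E\,\mathrm{Obj}(c)$ to within $\gamma/4$ for all feasible $c$, with probability $1-\delta/2$. The maximizer then has expected objective at least $1-\epsilon-\gamma$, and (7) finishes the proof. ■

### 4.1 Extension to Supervised Learning

**Corollary 11** *Let $(x,y)\in\{0,1\}^N\times\{0,1\}$ have an arbitrary distribution. Call an event $E$ weakly coupled if $x'\mapsto\Pr[E,\ x=x']$ has coupling at most $\Lambda$. In time $(2\Lambda)^{\mathrm{polylog}(NB/(\gamma\delta))}$, and with probability $1-\delta$, one can find a randomized hypothesis of accuracy at least $\Pr[E]-\gamma$ in either of these cases:*

1. *$E$ is weakly coupled, and some decision tree with $B$ leaves is correct on $E$;*
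2. *$E$ is weakly coupled, and all labels are given by a DNF with $B$ terms.*

**Proof** Apply Theorem 6 with $\eta=\gamma/(8B)$, and consider $g=\langle c,\Psi\rangle$ with entries of $c$ in $[-3B,3B]$. Generalization follows as in Theorem 10.

For a tree $f$, minimize $\mathbb E[\chi|y-g|]$, and predict 1 with probability $g$, clipped to $[0,1]$. The minimum is at most $\Pr[\chi=1,f\ne y]+B\eta$. So the accuracy is at least $\Pr[\chi=1,f=y]-\gamma/2\ge\Pr[E]-\gamma$.

For a DNF, minimize $\mathbb E[\chi\,(1-(2y-1)(2g-1))_+]$, and predict $\mathbf 1[g\ge1/2]$. The number of satisfied terms has zero loss, so the minimum is at most $2B\eta$. The error is at most the loss plus $\Pr[\chi=0]$, and $\Pr[\chi=0]\le1-\Pr[E]+\eta$. ■

If the whole marginal of $x$ has coupling at most $\Lambda$, the two cases are agnostic learning to error $\mathrm{opt}+\gamma$ and PAC learning to error $\gamma$.

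### 4.2 Discussion

*An explicit tree cannot be required.* Feldman et al. (2012) prove the following for every constant $\epsilon>0$. Given examples of which some conjunction fits a $1-\epsilon$ fraction, it is NP-hard to find a halfspace that fits a $1/2+\epsilon$ fraction.

Consider the one-step POMDP that shows a random example from such a list, asks for its label, and reveals whether the answer was right. With a uniform $\Pi^*$, it satisfies Theorem 10 with $\mu=1/2$ and polynomial $\Lambda$. A Strahler-2 policy here is a decision list, and hence a halfspace. So no quasipolynomial-time algorithm that returns such policies can match Theorem 10, unless NP has randomized quasipolynomial-time algorithms. This confirms Juba's suggestion that the explicit representation is an obstacle.

*Learning the model first appears infeasible.* Hidden Markov models with a constant number of states per step encode noisy parities (Mossel and Roch, 2006). Our algorithm handles these sources in quasipolynomial time without learning them.

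*Polynomial time is unlikely for general trees.* Already for $\Lambda=1$, they include parities of $\log_2 B$ attributes under the uniform distribution. For $B=N$, these require $N^{\Omega(\log N)}$ statistical query complexity (Blum et al., 1994). We have not optimized our exponent.

## 5. Relationship to Other Work

Without distributional assumptions, Awasthi et al. (2010) learn disjunctions in polynomial time with an error factor of about $n^{1/3}$. Diakonikolas et al. (2025) remove the factor in time $2^{\tilde O(n^{1/3})}$. For POMDPs, Golowich et al. (2022) give a quasipolynomial-time algorithm that also explores and competes with all policies, but it needs a small state space and an observability condition.

Quasipolynomial-time learners for trees and DNF are known for product distributions and small mixtures of them (Blais et al., 2010), symmetric distributions (Feldman and Kothari, 2015), and distributions with shallow decision tree decompositions (Blanc et al., 2023). All of these have small rank across intervals. By the argument of Proposition 4, Corollary 11 covers them, though with a larger exponent.

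The closest work in method is that of Kanade and Mossel (2015), who learn with eigenfunctions of a resampling chain, and of Chandrasekaran et al. (2026). The latter analyze erasure and resampling to obtain low-degree approximations under high-temperature graphical models. They handle richer concept classes, and their distributions are incomparable with ours. They use rapid mixing and fixed features, whereas we allow slow mixing and learn the features. Sharan et al. (2018) use bounded mutual information for the different task of predicting the next symbol on average.

Several of our tools are borrowed.

* Alternately extending and trimming a subspace resembles the algorithms of Landau et al. (2015) and Liu and Li (2022).
* Lemma 7 is a multiscale form of the unbiased estimator in lossy population recovery (Dvir et al., 2012).
* The end of Lemma 8 is Nash's method (Diaconis and Saloff-Coste, 1996). The link between expansion of small sets and few large eigenvalues appears in Arora et al. (2010).
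* The filter follows robust statistics (Diakonikolas et al., 2016). Its guarantee is in the spirit of list-decodable learning (Charikar et al., 2017) and testable learning (Rubinfeld and Vasilyan, 2023).
* The planning program is a penalized version of the sequence form (Koller et al., 1996).

## 6. Future Directions

We have not settled Juba's question for strongly coupled traces. As noted, doing so in quasipolynomial time would learn DNF under every distribution. Because the soundness of Theorem 6 is unconditional, one route is to find other erasure schemes under which more distributions are accepted.

Our algorithm must also be given an order of the entries in which the coupling is small. It would be useful to learn this order from the traces.

Finally, we still rely on a reference policy. The features identify the histories on which they are reliable, and this signal might help to guide exploration.
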